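# Short Proofs of Fisher-Consistency and of the Influence Function Formula for Regression based on S-Estimators of Scatter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Croux, Van Aelst and Dehon (2003) proved that regression coefficients computed from an S-estimator of location and scatter are Fisher-consistent, and found their influence function. In their model the errors are independent of the carriers and have a symmetric, strictly unimodal density, while the carriers put limited mass on hyperplanes. We give shorter proofs of both theorems, stating the integrability and differentiability assumptions that the original proofs use tacitly. The first theorem is reduced to one integral identity, and the second to the parity of one estimating equation. We also obtain the influence function without assuming that the S-functional is differentiable. For the biweight it suffices that the S-functional be unique at the model.

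*Keywords:* Fisher-Consistency, Influence Function, Rearrangement, S-Estimators, Schur Complement.

## 1 Introduction

Let a response $y$ and a $p$-vector of carriers $u$ be related by

$$y=\alpha+\beta^tu+e, \tag{1.1}$$

with an error $e$ independent of $u$. Any location vector $M$ and scatter matrix $S$ of $z=(u^t,y)^t$ determine a slope and an intercept,

$$\gamma=S_{uu}^{-1}S_{uy}\quad\text{and}\quad a=M_y-\gamma^tM_u. \tag{1.2}$$

The mean and covariance give least squares. Maronna and Morgenthaler (1986) took M-estimators for $(M,S)$, and Croux, Van Aelst and Dehon (2003), henceforth CVD, took S-estimators. The two theorems of CVD concern symmetric unimodal errors and allow asymmetric carriers. The first says that (1.2) returns $\beta$ and $\alpha$, and the second gives the influence function.

For a single-valued affine equivariant scatter functional, consistency of the slope follows from the reflection $e\mapsto-e$ (Nordhausen and Tyler 2015). An S-functional, however, is defined by a minimization, and its uniqueness at nonelliptical distributions is delicate (Tatsuoka and Tyler 2000). Reflection does not exclude two minimizers with opposite errors in the slope, and Example 1 shows that symmetry alone cannot exclude them. The argument of CVD deals with every minimizer, and so does ours. For the influence function, CVD differentiate the location and scatter equations and solve the resulting coupled system. Lopuhaä et al. (2022) treat the influence function of the whole S-functional at general distributions.

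We use the regression coefficients themselves as coordinates for $(M,S)$. Consistency then follows from the identity (A.1), whose integrand is visibly nonnegative. It replaces the monotonicity lemma of CVD, with its derivative computation, and their subsequent case analysis. The influence function follows from the single equation (A.2). This replaces their two remaining lemmas, the expansion of the influence function of $S^{-1}$, and the final change of basis.

The devices we use are not new individually. Completing the square, and shrinking $S$ when the constraint is slack, both occur in the consistency proof of CVD. The product in (A.1) is the two-point rearrangement inequality (Hardy et al. 1952). The comparison it yields is a one-dimensional case of Anderson (1955), and strict versions underlie uniqueness results of Freedman and Diaconis (1982) and Davies (1987). For ordinary regression S-functionals, it is standard that they are M-functionals once the scale is fixed, and that symmetric errors remove the scale term from the influence function (Fasano et al. 2012, equations (2.11) and (6.13)). To our recollection, the weighted least squares reading of (1.2) goes back to Maronna and Morgenthaler (1986). What we add is a combination of these ideas that removes most of the computation.

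Section 2 introduces the coordinates and states the consistency theorem. Section 3 treats the influence function. Section 4 shows by examples that three assumptions left implicit by CVD cannot be dropped, and Section 5 concludes. All proofs are in the Appendix, and none relies on a result of CVD.

## 2 The Functional

Write $d^2(z)=(z-M)^tS^{-1}(z-M)$. Given a distribution $K$ on $\mathbb R^{p+1}$, call a couple $(M,S)$, with $S$ positive definite, *feasible* if

$$\int\rho(d(z))\,dK(z)\le b. \tag{2.1}$$

A *solution* at $K$ is a feasible couple with smallest $\det S$. The regression functional $T(K)=(a,\gamma^t)^t$ is obtained by inserting a solution in (1.2). We assume the following.

**(R)** $\rho$ is a continuous nondecreasing function of $|s|$, with $\rho(0)=0<b<\rho(\infty)\le\infty$.

CVD also require two derivatives almost everywhere. We need these only in Section 3.

Put $x=(1,u^t)^t$ and $\theta=(\alpha,\beta^t)^t$. Let $F$, $G$ and $H$ be the distributions of $e$, $u$ and $z$ in (1.1). The model conditions are:

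**(F)** $F$ has an even, positive density $f$, strictly decreasing on $(0,\infty)$.

**(G)** $P_G(x^tv\ne0)>b/\rho(\infty)$ for every nonzero $v\in\mathbb R^{p+1}$.

Condition (G) is the hyperplane condition of CVD, written for the complement. Strict decrease is the sense in which their proof uses unimodality. When they shrink $S$, they also use the following condition without stating it.

**(I)** If $\int\rho(d)\,dH<\infty$ for a couple $(M,S)$, then $\int\rho(\lambda d)\,dH<\infty$ for some $\lambda>1$.

This holds for every $H$ if $\rho(2s)/(1+\rho(s))$ is bounded. In particular it holds for all bounded $\rho$, for Huber's $\rho$ and for powers.

We now replace $(M,S)$ by $(\tau,\eta)$, where

$$\tau=(a,\gamma^t)^t,\qquad \eta=(M_u,S_{uu},\sigma),\qquad \sigma^2=S_{yy}-S_{yu}S_{uu}^{-1}S_{uy}.$$

This is a smooth bijection, and for fixed $\eta$ the vector $\tau$ ranges over all of $\mathbb R^{p+1}$. The factorization

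$$S=\begin{pmatrix}I_p&0\\ \gamma^t&1\end{pmatrix}\begin{pmatrix}S_{uu}&0\\0&\sigma^2\end{pmatrix}\begin{pmatrix}I_p&\gamma\\0&1\end{pmatrix}$$

gives

$$\det S=\sigma^2\det S_{uu}\quad\text{and}\quad d^2(z)=q(u)+(y-x^t\tau)^2/\sigma^2, \tag{2.2}$$

where $q(u)=(u-M_u)^tS_{uu}^{-1}(u-M_u)$. So the determinant does not depend on $\tau$, and the left side of (2.1) becomes

$$L_K(\tau,\eta)=\int g_u(y-x^t\tau)\,dK(z),\qquad g_u(r)=\rho\Big(\sqrt{q(u)+r^2/\sigma^2}\Big). \tag{2.3}$$

The function $g_u$ depends on $\eta$ but not on $\tau$. It is a continuous nondecreasing function of $|r|$, with limit $\rho(\infty)$.

**Theorem 1.** *Assume (R), (F) and (G).*

*(a) If $(\tau,\eta)$ is a solution at $H$, then so is $(\theta,\eta)$. Hence $T(H)=\theta$ whenever $T(H)$ is uniquely defined.*

*(b) If (I) also holds, then every solution at $H$ has $\tau=\theta$.*

Part (b) does not require $(M,S)$ to be unique. Solutions exist as soon as some couple is feasible. CVD quote existence from Lopuhaä (1989), and for completeness we prove it in Proposition 1.

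## 3 Influence function

Fix $z_0=(u_0^t,y_0)^t$ and put $x_0=(1,u_0^t)^t$. For $0<\varepsilon<1$ let $H_\varepsilon=(1-\varepsilon)H+\varepsilon\Delta_{z_0}$, where $\Delta_{z_0}$ is a point mass. The influence function $\mathrm{IF}(z_0;T,H)$ is the limit of $(T(H_\varepsilon)-T(H))/\varepsilon$ as $\varepsilon\downarrow0$.

We write $(\tau_\varepsilon,\eta_\varepsilon)$ for the solution chosen at $H_\varepsilon$. The solution chosen at $H$ is $(\tau_0,\eta_0)$, and its distance function is $d_H$. Following CVD, $H_0$ denotes the distribution of $(u^t,e)^t$. Since $L_{H_0}(\tau-\theta,\eta)=L_H(\tau,\eta)$, the matching solution at $H_0$ is $(\tau_0-\theta,\eta_0)$.

From now on $\rho$ is twice differentiable almost everywhere. Let $\psi=\rho'$ and $w_1(s)=\psi(\sqrt s)/\sqrt s$. The first-order equations of an S-functional (Lopuhaä 1989) have the form

$$\int w_1(d^2)(z-M)\,dK=0,\qquad \int w_1(d^2)(z-M)(z-M)^t\,dK=\kappa S, \tag{3.1}$$

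with a scalar $\kappa$ whose value we do not need. The calculation of CVD takes the following for granted.

**(D)** The chosen solutions satisfy (3.1) at $H$, and at $H_\varepsilon$ for small $\varepsilon$. They are differentiable at $\varepsilon=0$. Derivatives in $\varepsilon$ may be taken under the integral sign by the chain rule, and $w_1$ is continuous at $d_H^2(z_0)$. The matrix (3.3) exists and is invertible.

We first prove their second theorem on this same footing.

**Theorem 2.** *Assume (R), (F), (G) and (D), and let $T(H)$ be uniquely defined, as it is under (I). Then*

$$\mathrm{IF}(z_0;T,H)=C(H_0)^{-1}\,w_1(d_H^2(z_0))\,x_0\,(y_0-x_0^t\theta), \tag{3.2}$$

*where*

$$C(H_0)=\int\Big\{w_1(d_{H_0}^2(z))+\frac{2y^2}{S_{yy}(H_0)}\,w_1'(d_{H_0}^2(z))\Big\}\,xx^t\,dH_0(z). \tag{3.3}$$

*Suppose further that $\rho$ has a locally absolutely continuous derivative, and that $f$ is locally absolutely continuous on $(0,\infty)$ with score $\Lambda_f=-f'/f$. Then*

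$$C(H_0)=\int w_1(d_{H_0}^2(z))\,y\,\Lambda_f(y)\,xx^t\,dH_0(z). \tag{3.4}$$

The absolute continuity assumptions are those behind the integration by parts with which CVD reach (3.4).

Condition (D) is not easy to check. The next two results offer an alternative to it, and are not used for Theorems 1 and 2. Define

$$h_{u,\eta}(r)=w_1\big(q(u)+r^2/\sigma^2\big)\,r,\qquad \varphi(z;\tau,\eta)=x\,h_{u,\eta}(y-x^t\tau), \tag{3.5}$$

with $h_{u,\eta}(0)=0$. Thus $h_{u,\eta}=\sigma^2g_u'$ when $\rho$ is continuously differentiable.

**Proposition 1.** *Assume (R), (F) and (G), and that some couple is feasible at $H$, as is always the case for bounded $\rho$. Then solutions exist at $H$, and at $H_\varepsilon$ for small $\varepsilon$. If the solution at $H$ is unique, then every choice of solutions at $H_\varepsilon$ converges to it as $\varepsilon\downarrow0$.*

**Theorem 3.** *Assume (R), (F), (G) and (I). Let $\rho$ be continuously differentiable, with $\psi$ piecewise continuously differentiable. Suppose that $(\tau_\varepsilon,\eta_\varepsilon)\to(\tau_0,\eta_0)$, and that $\|\varphi\|+\|\partial\varphi/\partial\tau\|$ is bounded by one $H$-integrable function for all $(\tau,\eta)$ near $(\tau_0,\eta_0)$. Then $C(H_0)$ is positive definite, the influence function exists, and the conclusions of Theorem 2 hold without assuming (D).*

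**Remark:** With $d^2=q(u)+r^2/\sigma^2$ and $k=r^2/(\sigma^2d^2)\in[0,1]$, we have

$$|h_{u,\eta}(r)|\le\sigma\psi(d),\qquad h_{u,\eta}'(r)=(1-k)\,\psi(d)/d+k\,\psi'(d).$$

Let $\psi$ be as smooth as in Theorem 3 and vanish beyond some $c$, as Tukey's biweight does. Then both expressions are bounded, and they vanish unless $q(u)\le c^2$. For $\eta$ near $\eta_0$ this confines $x$ to a bounded set. The domination condition therefore holds without any moment assumption. If in addition (R), (F) and (G) hold and the solution at $H$ is unique, then Proposition 1 and Theorem 3 give (3.2) for every $z_0$, and the influence function is bounded.

## 4 Examples

In all three examples $p=1$ and $\theta=0$.

**Example 1 (unimodality that is not strict).** Let $G$ be uniform on $[-1,1]$. Let $f$ be even, positive, nonincreasing on $(0,\infty)$ and constant on $[-1,1]$. Take the biweight $\rho$ with cutoff $c$, and put $J=\int_{\mathbb R^2}\{\rho(\infty)-\rho(\|w\|)\}\,dw$. The density of $H$ is at most $f(0)/2$, so

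$$\rho(\infty)-\int\rho(d)\,dH\le\tfrac12f(0)\,J\sqrt{\det S},$$

with equality if the ellipse $\{d\le c\}$ lies in $[-1,1]^2$. Choose such an ellipse with $S_{uy}\ne0$, and let $b$ be its value of $\int\rho(d)\,dH$. By the inequality, no feasible couple has a smaller determinant. We obtain a solution with the wrong slope, although the errors are symmetric.

**Example 2 (failure of (I)).** Let $\rho(s)=\exp(s^2)-1$, and let $u$ and $e$ both have density proportional to $\exp(-s^2-|s|)$. Then $L_H=\infty$ if $S_{uu}<1$ or $\sigma<1$, so every feasible couple has $\det S\ge1$. At $M=(0,1/4)^t$ and $S=I_2$ the integral is finite. With $b$ equal to its value, this couple is a solution with intercept $1/4$. So (I) cannot be omitted from Theorem 1(b).

**Example 3 (a jump in $\psi$).** Let $\rho(s)=\min(s^2,c^2)/2$, and let $F$ and $G$ be standard normal. The upper left entries of (3.3) and (3.4) are $P(d_H<c)>0$ and $E[e^2\,1\{d_H<c\}]$. Given $u$, the event $\{d_H<c\}$ restricts $e$ to a bounded symmetric interval, so the second entry is strictly smaller. Hence differentiability almost everywhere does not suffice for (3.4).

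## 5 Conclusions

Both theorems of CVD come from the decomposition (2.2). The determinant does not involve the regression coefficients, so these minimize the loss (2.3), and under (F) and (G) a rearrangement identifies the minimizer. The distance is even in the residual, so under symmetric errors the remaining parameters drop out of the linearized estimating equation. Their influence functions never have to be computed, and under the conditions of Theorem 3 they need not be assumed to exist. We have not addressed whether these remaining parameters are unique for a given carrier distribution.

## Appendix

We begin with two short observations.

**Lemma 1.** *Assume (R) and (G).*

*(i) If $L_H(\tau,\eta)\le b$ and $v\ne0$, then with positive $G$-probability $x^tv\ne0$ and $g_u$ is not constant.*

*(ii) Assume (I), and let $K$ be $H$ or $H_\varepsilon$. If $(\tau,\eta)$ is a solution at $K$, then $\tau$ minimizes $L_K(\cdot,\eta)$.*

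**Proof of Lemma 1:** (i) A constant $g_u$ equals $\rho(\infty)$. If the claim failed, (G) would give $L_H(\tau,\eta)\ge\rho(\infty)P_G(x^tv\ne0)>b$.

(ii) Suppose that $L_K(\tau',\eta)<L_K(\tau,\eta)\le b$, and let $(M,S)$ and $d$ correspond to $(\tau',\eta)$. By (I) and dominated convergence, $\int\rho(\lambda d)\,dK<b$ for some $\lambda>1$. Then $(M,S/\lambda^2)$ is feasible. By (2.2) its determinant is smaller than that of the solution, a contradiction. □

**Proof of Theorem 1:** Let $(\tau,\eta)$ be a solution with $\tau\ne\theta$, and write $s=x^t(\tau-\theta)$. Then

$$2L_H(\tau,\eta)=2L_H(\theta,\eta)+\iint\big[g_u(r-s)-g_u(r)\big]\big[f(r)-f(r-s)\big]\,dr\,dG(u). \tag{A.1}$$

Indeed, the integrand is nonnegative, since both brackets are $\ge0$ when $|r-s|\ge|r|$ and both are $\le0$ otherwise. Adding $g_u(r)f(r)+g_u(r-s)f(r-s)$ to it gives $g_u(r-s)f(r)+g_u(r)f(r-s)$. In each of these two sums, the substitution $r\mapsto s-r$ exchanges the terms. The sums therefore integrate to $2L_H(\theta,\eta)$ and $2L_H(\tau,\eta)$, which proves (A.1).

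If $s\ne0$, the second bracket is nonzero for almost all $r$, by (F). The inner integral can then vanish only if the continuous function $g_u$ has period $|s|$. Being monotone on $[0,\infty)$, it would be constant. By Lemma 1(i) with $v=\tau-\theta$, the double integral is thus positive, and

$$L_H(\theta,\eta)<L_H(\tau,\eta)\le b.$$

So $(\theta,\eta)$ is feasible and has the same determinant, which proves (a). Under (I) the strict inequality contradicts Lemma 1(ii), which proves (b). □

**Proof of Theorem 2:** By Theorem 1, $\tau_0=\theta$. The solution at $H_0$ is then $(0,\eta_0)$, so $S_{yy}(H_0)=\sigma_0^2$ and (3.3) reads

$$C(H_0)=E\big[h'_{u,\eta_0}(e)\,xx^t\big].$$

For any couple $(M,S)$, the vector $v=(-\gamma^t,1)^t$ satisfies $(z-M)^tv=y-x^t\tau$, and the first $p$ entries of $Sv$ are zero. Multiplying the equations (3.1) by $v$ shows that $w_1(d^2)(y-x^t\tau)$ is orthogonal under $K$ to $1$ and to $u-M_u$, and hence to $x$. At $K=H_\varepsilon$ this says

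$$(1-\varepsilon)\int\varphi(z;\tau_\varepsilon,\eta_\varepsilon)\,dH(z)+\varepsilon\,\varphi(z_0;\tau_\varepsilon,\eta_\varepsilon)=0. \tag{A.2}$$

Differentiate at $\varepsilon=0$, where the residual $y-x^t\tau_0$ is $e$. For every $\eta$ the function $h_{u,\eta}$ is odd, and hence so is its derivative with respect to $\eta$. Since $e$ is symmetric and independent of $u$, the terms containing these two functions integrate to zero. What remains is

$$-C(H_0)\,\mathrm{IF}(z_0;T,H)+\varphi(z_0;\theta,\eta_0)=0,$$

which is (3.2).

For (3.4), let $\nu$ be the measure $-df$ on $(0,\infty)$, so that $f(r)=\nu((|r|,\infty))$ for almost all $r$. The function $h_{u,\eta_0}$ is now locally absolutely continuous and odd, so $\int_{-s}^sh'_{u,\eta_0}(r)\,dr=2h_{u,\eta_0}(s)$. Fubini's theorem gives

$$C(H_0)=2\int xx^t\int_0^\infty h_{u,\eta_0}(s)\,d\nu(s)\,dG(u). \tag{A.3}$$

If $f$ is locally absolutely continuous, then $d\nu=\Lambda_f\,f\,ds$. Since $h_{u,\eta_0}\Lambda_f$ is even, (A.3) becomes (3.4). □

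This completes the proofs of the two theorems of CVD. The rest of the Appendix concerns the supplementary results.

**Proof of Proposition 1:** For bounded $\rho$, the couple $(0,nI_{p+1})$ is feasible for large $n$, by dominated convergence.

Write $d(z)=\|Az-c\|$ with $A=S^{-1/2}$ and $c=AM$, and allow $A$ to be positive semidefinite. The problem is to maximize $\det A$ over the feasible pairs $(A,c)$. By Fatou's lemma the feasible sets are closed, and a limit of pairs feasible at $H_{\varepsilon_n}$, with $\varepsilon_n\to0$, is feasible at $H$.

The feasible sets at $H$, and at $H_\varepsilon$ for small $\varepsilon$, are uniformly bounded. Otherwise there are $\varepsilon_n\to0$ and pairs $(A_n,c_n)$ with

$$(1-\varepsilon_n)\int\rho(\|A_nz-c_n\|)\,dH\le b,$$

whose norms tend to infinity and whose directions converge to some $(A,c)\ne0$. Then $\|A_nz-c_n\|\to\infty$ outside $N=\{z:Az=c\}$, and $N$ is contained in a hyperplane. A hyperplane whose equation involves $y$ has $H$-probability zero, and (G) applies to all others. Fatou's lemma now gives the contradiction $b\ge\rho(\infty)(1-H(N))>b$.

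Hence the maxima are attained. Let $(A_0,c_0)$ be a maximizer at $H$, with distance $d$. Since a feasible couple exists, $\det A_0>0$.

For $0<\lambda<1$ we have $\int\rho(\lambda d)\,dH<\int\rho(d)\,dH\le b$. Indeed, since $f>0$, equality would give $\rho(\lambda s)=\rho(s)$ for all $s\ge\sqrt{q(u)}$, for almost every $u$. Then $\rho(s)=\rho(s/\lambda^n)\to\rho(\infty)$ for all such $s>0$, so $g_u$ would be constant, contrary to Lemma 1(i).

Thus $(\lambda A_0,\lambda c_0)$ is feasible at $H_\varepsilon$ for small $\varepsilon$. The maximizers there satisfy $\det A\ge\lambda^{p+1}\det A_0>0$, so they are solutions. Since $\lambda<1$ is arbitrary, each of their limit points as $\varepsilon\downarrow0$ is a solution at $H$. If that solution is unique, boundedness gives convergence. □

**Proof of Theorem 3:** Again $\tau_0=\theta$. The derivation of (A.3) and (3.4) applies unchanged, since the domination condition makes $h'_{u,\eta_0}(e)\,xx^t$ integrable. On $(0,\infty)$ the function $h_{u,\eta_0}=\sigma_0^2g_u'$ is continuous and nonnegative, and $\nu$ gives positive mass to every open interval. The inner integral in (A.3) is therefore positive unless $g_u$ is constant. By Lemma 1(i), $v^tC(H_0)v>0$ for all $v\ne0$.

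By Lemma 1(ii), $\tau_\varepsilon$ minimizes $L_{H_\varepsilon}(\cdot,\eta_\varepsilon)$. For small $\varepsilon$ the domination condition permits differentiation in $\tau$ under the integral sign, and this gives (A.2). By parity, $\int\varphi(z;\theta,\eta_\varepsilon)\,dH=0$. Subtract this from the integral in (A.2), and write the difference as an integral along the segment from $\theta$ to $\tau_\varepsilon$. We obtain

$$(1-\varepsilon)\,C_\varepsilon\,\frac{\tau_\varepsilon-\theta}{\varepsilon}=\varphi(z_0;\tau_\varepsilon,\eta_\varepsilon), \tag{A.4}$$

where

$$C_\varepsilon=E\int_0^1h'_{u,\eta_\varepsilon}\big(e-s\,x^t(\tau_\varepsilon-\theta)\big)\,xx^t\,ds.$$

Since $e$ has a density, $d_H$ almost surely avoids zero and the break points of $\psi'$. Dominated convergence therefore gives $C_\varepsilon\to C(H_0)$. The right side of (A.4) tends to $\varphi(z_0;\theta,\eta_0)$ by continuity. As $C(H_0)$ is invertible, $(\tau_\varepsilon-\theta)/\varepsilon$ converges to the right side of (3.2). □

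## References

Anderson, T.W. (1955), The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proceedings of the American Mathematical Society*, **6**, 170–176.

Croux, C., Van Aelst, S. and Dehon, C. (2003), Bounded influence regression using high breakdown scatter matrices, *Annals of the Institute of Statistical Mathematics*, **55**, 265–285.

Davies, P.L. (1987), Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices, *The Annals of Statistics*, **15**, 1269–1292.

Fasano, M.V., Maronna, R.A., Sued, M. and Yohai, V.J. (2012), Continuity and differentiability of regression M functionals, *Bernoulli*, **18**, 1284–1309.

Freedman, D.A. and Diaconis, P. (1982), On inconsistent M-estimators, *The Annals of Statistics*, **10**, 454–461.

Hardy, G.H., Littlewood, J.E. and Pólya, G. (1952), *Inequalities*, 2nd edition, Cambridge University Press, Cambridge.

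Lopuhaä, H.P. (1989), On the relation between S-estimators and M-estimators of multivariate location and covariance, *The Annals of Statistics*, **17**, 1662–1683.

Lopuhaä, H.P., Gares, V. and Ruiz-Gazen, A. (2022), S-estimation in linear models with structured covariance matrices, arXiv:2208.01939.

Maronna, R. and Morgenthaler, S. (1986), Robust regression through robust covariances, *Communications in Statistics: Theory and Methods*, **15**, 1347–1365.

Nordhausen, K. and Tyler, D.E. (2015), A cautionary note on robust covariance plug-in methods, *Biometrika*, **102**, 573–588.

Tatsuoka, K.S. and Tyler, D.E. (2000), On the uniqueness of S-functionals and M-functionals under nonelliptical distributions, *The Annals of Statistics*, **28**, 1219–1243.
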